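\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cut}{cut}

\title{Handoffs: A Sharp Round Threshold for Nonconvex Federated Learning with Modality-Task Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-task and multi-modal federated learning (FL), each of $K$ clients owns only some of the $R$ parameter blocks of the server model. Lee et al.\ gave a convergence bound for this setting and interpreted its growth with $R$ as a bottleneck. We ask what the blocks cost the best possible algorithm. We consider $L$-smooth nonconvex losses with initial gap $\Delta$ and block gradient heterogeneity $Z$, with exact gradients, full participation, and any dimension-independent amount of local computation. For every ownership pattern with a shared block, we determine the minimax squared gradient norm after $T$ rounds, up to factors polynomial in $K$ and $R$. It is $\min\{L\Delta/T,(L\Delta\sqrt Z/T)^{2/3}\}$ for $T<H$ and $\min\{L\Delta/T,Z\}$ for $T\ge H$, where $H$ is a combinatorial invariant that we call the handoff number. Thus the client-drift term of FedAvg, which is avoidable when all clients hold the same model, limits every randomized algorithm for exactly $H-1$ rounds. The largest $H$ attainable with at most $R$ blocks is $\Theta(\log^2R)$. On a family of tree architectures with small uniform heterogeneity, our bounds match up to absolute constants.
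\end{abstract}

\section{Introduction}

In federated learning (FL), clients compute on their own data and a server periodically combines their work~\cite{mcmahan}. When the server model covers several modalities and tasks, a client stores only the encoders, experts and decoders that it needs. The parameters then split into blocks, each with its own set of owners.

Lee, Fang, Han, Hosseinalipour and Brinton~\cite{tap} analyze component-wise FedAvg in this setting in order to motivate their personalization method, TAP. Let $L$ be the smoothness, $\Delta$ the initial gap, $Z$ the total block gradient heterogeneity, and $T$ the number of rounds. Without gradient noise, and with the step size and number of local steps tuned, their Theorem~3.4 gives a squared gradient norm of order
\begin{equation}\label{eq:tap}
\frac{L\Delta}{T}+\sqrt{\frac{L\Delta Z}{T}}+\Big(\frac{L\Delta\sqrt Z}{T}\Big)^{2/3}.
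\end{equation}
The last term accounts for client drift. Since $Z$ is a sum over blocks, as are their noise terms, they conclude that additional modality-task pairs make the server model harder to train.

\textbf{Challenges:} An upper bound for one algorithm cannot establish such a bottleneck. Indeed, with one block and few clients, all three terms of \eqref{eq:tap} can be beaten when $Z$ is small. A single client can train alone and reach error about $KZ$ in one round. With several blocks, there may be no client that can train the whole model, and a block trained by one client may be spoiled when another client changes a block that it depends on. This leads to our question: \textit{How far can \eqref{eq:tap} be improved by any algorithm, and which feature of the modality-task architecture sets the limit?}

\subsection{Contributions}

We answer this question for exact gradients, full participation, and an arbitrary dimension-independent number of local queries. The limit is set by chains of nested owner sets, and specifically by how often responsibility must pass from one client to another along such a chain. The \emph{handoff number} $H$ of Definition~\ref{def:H} measures this.

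\begin{itemize}[leftmargin=*]
\item For every ownership pattern with a shared block and every $T$, we determine the minimax error up to factors polynomial in $K$ and $R$ (Theorem~\ref{thm:main}). For $T<H$, the sum \eqref{eq:tap} can be improved to the minimum of its first and third terms, and no further. At exactly $T=H$, the dependence on small $Z$ drops from $Z^{1/3}$ to $Z$.

\item We show that the largest handoff number among patterns with at most $R$ blocks is $\Theta(\log^2R)$ (Proposition~\ref{prop:H}). This is the worst-case number of rounds needed for an error proportional to $Z$. For the basic modality-task grid, three rounds are necessary and sufficient, however many pairs there are.

\item For each $T$ we give a tree architecture on which the minimax error is $\Theta((L\Delta\zeta/T)^{2/3})$ with absolute constants. Here every owner's block gradient is within $\zeta$ of the owner average, and $\zeta^2\le L\Delta/T^{5/2}$ (Theorem~\ref{thm:tree}). For $T=1$, two clients suffice.
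\end{itemize}

The main ingredient is a hard instance in which clients with almost identical gradients are led to distant solutions, and none of them can discover another's solution without communicating.

\section{Related Work}

\textbf{Client Drift:} Terms like the last one in \eqref{eq:tap} are standard in upper bounds for FedAvg~\cite{scaffold,koloskova}. Their convex counterparts are known to be necessary for FedAvg itself~\cite{wps,glasgow,patel26}. Those lower bounds concern one algorithm and one block. Ours applies to all randomized first-order algorithms, and for a fixed number of clients it requires more than one block.

\textbf{Algorithm-Independent Lower Bounds:} The usual method distributes the links of a chain among the clients~\cite{arjevani}. Patel et al.~\cite{patel22} apply it to heterogeneous nonconvex problems and zero-respecting algorithms. Our bound $\min\{L\Delta/T,Z\}$ is a variant of this method, included to complete the characterization. We handle randomized algorithms with the random embedding, bounded reparametrization and quadratic regularizer of Carmon et al.~\cite{carmon}; see also~\cite{graph}. The construction behind the $Z^{1/3}$ bound is, to our knowledge, new. It is related in spirit to irreproducibility under inexact gradients, studied for convex problems in~\cite{ahn}.

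\textbf{Partial Models:} Pillutla et al.~\cite{pillutla} prove nonconvex upper bounds for one shared block and one private block per client, under the corresponding case of our heterogeneity assumption. Hanzely et al.~\cite{hanzely} give strongly convex lower bounds for that pattern in terms of condition numbers. Owner-wise averaging for general patterns is analyzed in~\cite{ding,tap}. None of these works gives a lower bound that depends on the pattern and on small heterogeneity.

\textbf{Online Hitting Set:} The schedules that define $H$ are strategies for online hitting set with nested requests. Products of two logarithms are familiar there from Alon et al.~\cite{alon}; see also~\cite{even,levin}. We prove Proposition~\ref{prop:H} directly, because we need a schedule fixed in advance and a lower bound with nested requests.

\section{Setup and Minimax Analysis}

\subsection{Ownership Patterns and Algorithms}\label{sec:setup}

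The server model is $x=(x_1,\dots,x_R)$, with blocks of arbitrary finite dimensions. Block $r$ has a nonempty owner set $S_r\subseteq[K]$ of size $K_r$. We call $(S_r)_{r\in[R]}$ the \emph{ownership pattern}. Blocks with the same owners can be merged, so we take the $S_r$ to be distinct. Block $j$ is \emph{above} block $r$ if $S_j\supseteq S_r$. In particular, $r$ is above itself.

The loss $g_i$ of client $i$ depends only on the blocks that $i$ owns, and $f=\frac1K\sum_ig_i$. Put
\[
G_r(x)=\frac1{K_r}\sum_{i\in S_r}\nabla_rg_i(x),\qquad \pi_r=\frac{K_r}K,\qquad \langle d,d'\rangle_\pi=\sum_r\pi_r\langle d_r,d_r'\rangle .
\]
Since $\nabla_rf=\pi_rG_r$, the vector $G$ of owner averages is the gradient of $f$ for $\langle\cdot,\cdot\rangle_\pi$. We measure error by $\|G\|_\pi^2$. For shared and private blocks, this is the sum of the two criteria used in~\cite{pillutla}. Because
\[
\|\nabla f\|^2\le\|G\|_\pi^2\le\sum_r\|G_r\|^2\le K^2\|\nabla f\|^2,
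\]
using any of these other measures changes only the powers of $K$ in Theorem~\ref{thm:main}.

An algorithm runs for $T$ rounds. In each round, each client $i$ makes at most $\tau$ adaptive queries to $(g_i,\nabla g_i)$ at arbitrary points. A query may depend on shared randomness, on all answers received by anyone in earlier rounds, and on the client's own answers in the current round. After round $T$, the server outputs a point $\hat x$ based on the randomness and all the answers. The pattern and the problem parameters are known, and messages have unlimited size.

\subsection{Minimax Error of the Server Model}

Throughout, $L,\Delta,Z,\zeta>0$ and $T\ge1$. The letters $c,C$ and the notation $O(\cdot)$ refer to positive absolute constants.

\begin{assumption}\label{as:smooth}
Each $\nabla g_i$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.
\end{assumption}

\begin{assumption}\label{as:het}
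There are numbers $\zeta_r$ with $\sum_r\zeta_r^2\le Z$ such that $\frac1{K_r}\sum_{i\in S_r}\|\nabla_rg_i(x)-G_r(x)\|^2\le\zeta_r^2$ for all $r$ and $x$.
\end{assumption}

These are the smoothness and heterogeneity assumptions of~\cite{tap}. That paper writes the center in Assumption~\ref{as:het} as a block gradient of $f$, and its proof identifies this with the owner average $G_r$. We follow the proof. Exact gradients satisfy any variance bound, so our lower bounds also hold when gradient noise is allowed.

The minimax error is
\[
\Err_T=\inf_{\tau<\infty}\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \E\|G(\hat x)\|_\pi^2,
\]
where the supremum is over instances of every dimension that have the given pattern and satisfy both assumptions. Thus $\tau$ may depend on everything except the dimension. We write $\Err_T^{\mathrm u}$ for the same quantity when Assumption~\ref{as:het} is replaced by the uniform bound
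\begin{equation}\label{eq:unif}
\|\nabla_rg_i(x)-G_r(x)\|\le\zeta\qquad\text{for all } r,\ i\in S_r\text{ and }x .
\end{equation}

\begin{definition}\label{def:H}
A \emph{$T$-round schedule} assigns to each block $r$ an owner $\lambda(r)\in S_r$ and a round $t(r)\in[T]$ such that, whenever $j$ is above $r$,
\[
t(j)<t(r)\qquad\text{or}\qquad\big(t(j)=t(r)\ \text{and}\ \lambda(j)=\lambda(r)\big).
\]
The \emph{handoff number} $H$ is the least $T$ for which a schedule exists.
\end{definition}

Ordering the blocks by decreasing $K_r$ shows that $H\le R$.

\begin{theorem}\label{thm:main}
Fix any ownership pattern in which some block has at least two owners, and let
\[
\Psi_T=\begin{cases}
\min\Big\{\dfrac{L\Delta}T,\ \Big(\dfrac{L\Delta\sqrt Z}T\Big)^{2/3}\Big\}&\text{if }T<H,\\[3mm]
\min\Big\{\dfrac{L\Delta}T,\ Z\Big\}&\text{if }T\ge H.
\end{cases}
\]
Then, under Assumptions~\ref{as:smooth} and~\ref{as:het},
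\[
\frac{c}{KR^3}\,\Psi_T\ \le\ \Err_T\ \le\ CK^3R\,\Psi_T .
\]
\end{theorem}

We have not optimized the powers of $K$ and $R$, and they do not affect the location of the threshold. If the pattern, $L$, $\Delta$ and $T$ are fixed and $Z\to0$, then $\Err_T$ has order $Z^{1/3}$ for $T<H$ and order $Z$ for $T\ge H$. Hence \textbf{\textit{no dimension-independent amount of local training can replace the last handoff}}. The proof is in Appendix~\ref{app:main}.

\section{Algorithms and Hard Instances}

\subsection{Two Local Routines}\label{sec:routines}

Small heterogeneity limits interference in one direction only. A block can react strongly to the blocks above it, but only weakly to all the others together.

\begin{lemma}\label{lem:oneway}
Suppose $\|\nabla_rg_i-G_r\|\le\bar\zeta$ everywhere for all $i\in S_r$. Let $I\subseteq S_r$ be such that every block owned by all clients in $I$ is above $r$. If $\omega\ge(2|I|+1)\bar\zeta$, then
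\begin{equation}\label{eq:oneway}
\|\nabla_rg_i(x)-G_r(x')\|\le\omega\quad\text{whenever $i\in S_r$ and $x,x'$ agree on the blocks above $r$.}
\end{equation}
\end{lemma}

\begin{proof}
Move from $x$ to $x'$ in $|I|$ steps. In the step for $k\in I$, change all remaining blocks that $k$ does not own. This leaves $\nabla_rg_k$ unchanged, so it changes $G_r$ by at most $2\bar\zeta$. Finally, add $\|\nabla_rg_i(x)-G_r(x)\|\le\bar\zeta$.
\end{proof}

Under Assumption~\ref{as:het} we may take $I=S_r$ and $\bar\zeta=\sqrt{KZ}$. Then \eqref{eq:oneway} holds for every $r$ with $\omega=3K^{3/2}\sqrt Z$. Given any $\omega>0$ for which \eqref{eq:oneway} holds for every $r$, we use two one-round routines. Both start from a common point $x$.

\textbf{Settling.} Take disjoint groups of blocks such that no block of one group is above a block of another, and assign each group to a client who owns all of it. Client $i$ works on its own copy of $x$. While some block $r$ of its group has $\|\nabla_rg_i\|>2\omega$, it subtracts $\nabla_rg_i/(2L)$ from that block. The server then copies each group from its client.

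\textbf{Proximal move.} Take a nonempty set $J$ of blocks with $\bar\omega^2:=\omega^2\sum_{r\in J}\pi_r\le L\Delta/T$, and put
\begin{equation}\label{eq:params}
\epsilon=(L\Delta\bar\omega/T)^{1/3},\qquad\rho=\Delta/(T\epsilon),\qquad\mu=4\epsilon/\rho .
\end{equation}
For each $r\in J$ choose an owner $i$, and let $\phi_r(d_r)=g_i(x+d_r)-g_i(x)$, where $d_r$ moves block $r$ only. This owner runs gradient descent on $\phi_r(d_r)+\frac\mu2\|d_r\|^2$, from $0$ and with step $1/(L+\mu)$, until the gradient has norm at most $\omega$. The result is the displacement $d=(d_r)_{r\in J}$.

With $H$ rounds, we settle the blocks according to a schedule. With fewer rounds, we repeat proximal moves on all blocks. A long move lowers $f$ by more than $\Delta/T$, and a short one ends at a point with error $O(\epsilon^2)$.

\subsection{Forks and Gates}\label{sec:forks}

We now define the hard instance. Let $D$ exceed a large absolute constant, and let $\delta=1/D$. Fix three $C^2$ functions whose first two derivatives are $O(1)$:
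\begin{itemize}[leftmargin=*]
\item $\beta:[0,\infty)\to[0,1]$ equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$.
\item $\psi:\Real\to[-3,3]$ is nondecreasing, with $\psi(\xi)=\xi$ on $[-2,2]$.
\item $v:[0,\infty)\to\Real$ is nondecreasing, vanishes on $[0,\frac12]$, has slope $1$ on $[1,6D]$, and is constant beyond $6D+1$.
\end{itemize}
For a closed convex set $E$, and for a vector or scalar $z$ with $z_\pm=\max\{\pm z,0\}$ taken entrywise, write
\[
\beta_{E,s}(z)=\beta\Big(\frac{\dist(z,E)}s\Big),\qquad\Lambda(z)=v(\|z_+\|)-v(\|z_-\|),\qquad\chi(p)=1-\beta\Big(\frac{|p|}{4D}\Big).
\]

\textbf{Forks.} A \emph{fork} on a block with owner set $S$ has variables $u=(p,q,y)\in\Real\times\Real^S\times\Real^S$. The rays $\{\xi e_k:\xi\ge2\}$ and $\{\xi e_k:\xi\le-2\}$, for $k\in S$, are pairwise more than $2$ apart. Fix $k_0\in S$. For $k\ne k_0$, let $\nu_k$ be the sum of $\beta_{E,1}$ over the two rays $E$ of index $k$, and let $\nu_{k_0}=1-\sum_{k\ne k_0}\nu_k$. Then $\nu(q)$ is a probability vector with at most two nonzero entries. For every $k\in S$, it equals $e_k$ near the two rays of index $k$. Define
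\[
A(u)=-\psi(p),\qquad B(u)=-\Lambda(p)-\Lambda(y)-\chi(p)\sum_{k\in S}\nu_k(q)\psi(y_k).
\]
Client $i\in S$ is assigned the plane
\[
V_i=\{(p,\ \delta p\,e_i,\ \xi e_i):p,\xi\in\Real\}.
\]
It receives versions of $A$ and $B$ that are flat in the directions normal to this plane. For a subspace $V$ with orthogonal projection $P$, the flattened version of a function $F$ is
\[
F^V=(1-\beta_{V,\delta})\,F+\beta_{V,\delta}\,(F\circ P).
\]

The idea is as follows. Flattening changes gradients by only $O(\delta)$, but it prevents client $i$ from learning any direction outside $V_i$. The clients set off along directions that differ by an angle of order $\delta$. After a distance of order $D$, they are a constant distance apart. The last term of $B$ then turns client $i$ onto its own axis $y_i$, along which it travels a further distance of order $D$.

\textbf{Gates.} A \emph{circuit} is a set of forks indexed by pairs $\alpha=(r,t)\in[R]\times[T+1]$. Fork $(r,t)$ lies on block $r$, has \emph{time} $t$, and is \emph{held} by the clients in $S_r$. If $t\ge2$, it \emph{reads} a prescribed nonempty set of forks of time $t-1$ that lie on blocks above $r$. Let $Y_\alpha$ collect their $y$-variables. For $i\in S_r$, let $E_i$ be the subspace in which each of these variables is a multiple of $e_i$. Set $\gamma_\alpha=1$ if $t=1$, and otherwise
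\[
\gamma_\alpha=\big(1-\beta_{\{0\},4D}(Y_\alpha)\big)\Big(1-\sum_{i\in S_r}\beta_{E_i,D}(Y_\alpha)\Big).
\]
Before embedding and scaling, the loss of client $i$ is
\begin{equation}\label{eq:h}
h_i(u)=\sum_{\alpha\text{ held by }i}\Big(\gamma_\alpha A^{V_i}(u_\alpha)+B^{V_i}(u_\alpha)\Big).
\end{equation}
It depends only on blocks that $i$ owns. We call $\alpha$ \emph{open} if $\gamma_\alpha=1$ and \emph{finished} if $\|y_\alpha\|>6D$.

An open unfinished fork has a gradient of constant size. A gate opens when the forks that it reads are far from anything that a single owner of its block could have produced alone. Gates vary over distances of order $D$, so each adds only $O(\delta)$ to the heterogeneity. For a fixed circuit we therefore have constant smoothness, gap of order $D$, gradient differences of order $1/D$, and constant error. This is the source of the exponent $2/3$.

\section{Results for Specific Architectures}

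\subsection{The Size of the Handoff Number}

\begin{table}[h]
\centering
\caption{Handoff numbers of some architectures.}\label{tab:H}
\begin{tabular}{lc}
\toprule
\textbf{Ownership pattern}&$H$\\
\midrule
No owner set contains another&$1$\\
Nested submodels, or any pattern in which one client owns every block&$1$\\
A shared backbone and a private head for each of $K\ge2$ clients&$2$\\
Modality-task grid with at least two modalities and two tasks&$3$\\
Complete tree with $h$ levels, branching at least $2$, and one client per leaf&$h$\\
\bottomrule
\end{tabular}
\end{table}

The grid in Table~\ref{tab:H} is a basic case of the architecture used in~\cite{tap}. It has one client per modality-task pair. Its blocks are the shared layers, one block per modality, one per task, and one expert per pair. In a tree, each node is a block owned by the leaves below it.

In the last three rows, scheduling level by level gives the upper bound. For the lower bound, start at the top block and repeatedly descend to a block on the next level that excludes the currently scheduled owner. Each descent forces a later round.

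\begin{proposition}\label{prop:H}
Every pattern with $R$ blocks has $H\le5(1+\log_2R)\ln(4R)$. For every sufficiently large $R$, some pattern with at most $R$ blocks and at most $R$ clients has $H\ge c\log^2R$.
\end{proposition}

Together with Theorem~\ref{thm:main}, this gives a precise form of the bottleneck suggested in~\cite{tap}. More blocks can force more rounds on every algorithm, but $O(\log^2R)$ rounds always suffice for an error of at most $CK^3RZ$. The proof is in Appendix~\ref{app:H}.

\subsection{Absolute Constants on Trees}

The polynomial factors in Theorem~\ref{thm:main} hide the dependence on $T$ below the threshold. On trees we can remove them.

\begin{theorem}\label{thm:tree}
For $T\ge1$, consider the complete $2T$-ary tree with $T+1$ levels. Under Assumption~\ref{as:smooth} and \eqref{eq:unif},
\[
c\min\Big\{\frac{L\Delta}T,\Big(\frac{L\Delta\zeta}T\Big)^{2/3}\Big\}\ \le\ \Err_T^{\mathrm u}\ \le\ C\min\Big\{\frac{L\Delta}T,\Big(\frac{L\Delta\zeta}T\Big)^{2/3}+T\zeta^2\Big\}.
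\]
In particular, $\Err_T^{\mathrm u}=\Theta((L\Delta\zeta/T)^{2/3})$ when $\zeta^2\le L\Delta/T^{5/2}$.
\end{theorem}

Each client here owns only $T+1$ blocks. With one more round, settling level by level gives error $O(T\zeta^2)$, whatever $L$ and $\Delta$ are. The proof is in Appendix~\ref{app:tree}.

\section{Conclusion and Future Work}

With exact gradients, full participation and dimension-independent local computation, we determined how far the server-model bound of~\cite{tap} can be improved, up to polynomial factors in $K$ and $R$. Its drift term is unavoidable for small heterogeneity until the number of rounds reaches the handoff number, and avoidable from then on. Like the theorem of~\cite{tap}, our results concern the server model. They do not address TAP's personalized copies or its empirical performance. The optimal polynomial factors remain open, as do the convex case and the case where the number of local queries may grow with the dimension.

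\begin{thebibliography}{99}\small
\bibitem{ahn} K.~Ahn, P.~Jain, Z.~Ji, S.~Kale, P.~Netrapalli, and G.~I. Shamir. Reproducibility in optimization: Theoretical framework and limits. \emph{NeurIPS}, 2022.
\bibitem{alon} N.~Alon, B.~Awerbuch, Y.~Azar, N.~Buchbinder, and J.~Naor. The online set cover problem. \emph{SIAM Journal on Computing}, 2009.
\bibitem{arjevani} Y.~Arjevani and O.~Shamir. Communication complexity of distributed convex learning and optimization. \emph{NeurIPS}, 2015.
\bibitem{carmon} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 2020.
\bibitem{ding} Y.~Ding et al. Federated submodel optimization for hot and cold data features. arXiv:2109.07704.
\bibitem{even} G.~Even and S.~Smorodinsky. Hitting sets online and unique-max coloring. \emph{Discrete Applied Mathematics}, 2014.
\bibitem{glasgow} M.~Glasgow, H.~Yuan, and T.~Ma. Sharp bounds for federated averaging (Local SGD) and continuous perspective. \emph{AISTATS}, 2022.
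\bibitem{hanzely} F.~Hanzely, B.~Zhao, and M.~Kolar. Personalized federated learning: A unified framework and universal optimization techniques. arXiv:2102.09743.
\bibitem{scaffold} S.~P. Karimireddy, S.~Kale, M.~Mohri, S.~Reddi, S.~Stich, and A.~T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. \emph{ICML}, 2020.
\bibitem{koloskova} A.~Koloskova, N.~Loizou, S.~Boreiri, M.~Jaggi, and S.~Stich. A unified theory of decentralized SGD with changing topology and local updates. \emph{ICML}, 2020.
\bibitem{tap} S.~Lee, W.~Fang, D.-J. Han, S.~Hosseinalipour, and C.~G. Brinton. TAP: Two-stage adaptive personalization of multi-task and multi-modal foundation models in federated learning. arXiv:2509.26524, 2025.
\bibitem{levin} R.~Levin. An $\tilde\Omega(\log n\log m)$ information-theoretic lower bound for randomized online set cover. arXiv:2609.20610, 2026.
\bibitem{mcmahan} H.~B. McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. \emph{AISTATS}, 2017.
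\bibitem{patel26} K.~K. Patel, R.~Islamov, S.~U. Stich, A.~Lucchi, E.~Gorbunov, and L.~Wang. What's in a smoothness constant? Tighter rates for Local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.
\bibitem{patel22} K.~K. Patel, L.~Wang, B.~Woodworth, B.~Bullins, and N.~Srebro. Towards optimal communication complexity in distributed non-convex optimization. \emph{NeurIPS}, 2022.
\bibitem{pillutla} K.~Pillutla, K.~Malik, A.~Mohamed, M.~Rabbat, M.~Sanjabi, and L.~Xiao. Federated learning with partial model personalization. \emph{ICML}, 2022.
\bibitem{wps} B.~Woodworth, K.~K. Patel, and N.~Srebro. Minibatch vs local SGD for heterogeneous distributed learning. \emph{NeurIPS}, 2020.
\bibitem{graph} B.~Woodworth, J.~Wang, A.~Smith, B.~McMahan, and N.~Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. \emph{NeurIPS}, 2018.
\end{thebibliography}

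\newpage
\appendix
\begin{center}{\bf\Large Appendix}\end{center}

\section{Analysis}

\subsection{Lemmas}

We state the lemmas first and prove them afterwards. A function is \emph{$a$-smooth} if its gradient is $a$-Lipschitz. All gradients below are locally Lipschitz, so it suffices to bound Hessians almost everywhere. Averaging the smoothness inequalities of the clients gives
\begin{equation}\label{eq:smooth}
|f(x+d)-f(x)-\langle G(x),d\rangle_\pi|\le\tfrac L2\|d\|_\pi^2 .
\end{equation}
We write $\nabla^\pi$ for gradients with respect to $\langle\cdot,\cdot\rangle_\pi$.

\begin{lemma}[Settling]\label{lem:settle}
Settling from $x$ takes at most $2KL(f(x)-\inf f)/\omega^2$ steps and produces a point $x'$ with $f(x')\le f(x)$. For each settled block $r$, we have $\|G_r\|\le3\omega$ at every point that agrees with $x'$ on the blocks above $r$.
\end{lemma}

\begin{lemma}[Proximal move]\label{lem:prox}
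Let $f(x)\le f(0)$, and put $\Phi(d)=\sum_{r\in J}\pi_r\phi_r(d_r)$.
\begin{enumerate}[label=(\alph*)]
\item If $z$ agrees with $x$ on every block that is above some block of $J$, then $|f(z+d)-f(z)-\Phi(d)|\le\bar\omega\|d\|_\pi$ for all $d$ supported on $J$.
\item The proximal move uses a number of queries bounded independently of the dimension. If its result has $\|d\|_\pi>\rho$, then $f(x+d)<f(x)-\Delta/T$. Otherwise, $\|\nabla^\pi\Phi(d)\|_\pi\le5\epsilon$.
\item Let $Q$ be a difference of two functions that each satisfy the quadratic bound \eqref{eq:smooth}. If $|Q|\le2\bar\omega\rho$ on a $\pi$-ball of radius $\epsilon/L$, then $\|\nabla^\pi Q\|_\pi\le5\epsilon$ at its center.
\end{enumerate}
Moreover, $\bar\omega\le\epsilon$ and $\epsilon/L\le\rho$.
\end{lemma}

\begin{lemma}[Cutoffs and flattening]\label{lem:flat}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For closed convex $E$, the functions $\beta_{E,s}$ and $v(\dist(\cdot,E)/s)$ are $O(1/s)$-Lipschitz and $O(1/s^2)$-smooth.
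\item Let $F$ be $O(1)$-smooth and let $V$ be a subspace with $\dist(\nabla F(u),V)=O(\delta)$ for all $u\in V$. Then $F^V$ is $O(1)$-smooth, and $\|\nabla F^V-\nabla F\|=O(\delta)$ everywhere.
\end{enumerate}
\end{lemma}

\begin{lemma}[Forks and gates]\label{lem:fork}
The following hold with constants independent of the owner sets.
\begin{enumerate}[label=(\alph*)]
\item $A$ and $B$ are $O(1)$-Lipschitz and $O(1)$-smooth, $|A|\le3$, $|B|=O(D)$, and $B(u)=0$ for $\|u\|\le\frac12$.
\item On $V_i$, both $\nabla A$ and $\nabla B$ are within $O(\delta)$ of $V_i$.
\item If $\|y\|\le6D$, there is a unit vector $e$ with $|\langle e,u\rangle|\le6D$ and $|\langle\nabla(A+B)(u),e\rangle|\ge\frac12$.
\item A gate of time at least $2$ takes values in $[0,1]$, and is $O(\delta)$-Lipschitz and $O(\delta^2)$-smooth. It equals $0$ if $Y_\alpha$ is within $D/2$ of some $E_i$, and equals $1$ if $Y_\alpha$ is at distance at least $4D$ from every $E_i$.
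\end{enumerate}
\end{lemma}

\begin{lemma}[Hiding]\label{lem:hide}
Let $h_1,\dots,h_K$ be Lipschitz, $O(1)$-smooth functions on $\prod_r\Real^{n_r}$ that respect the pattern. Suppose $|h_i|\le a$ and $\|\nabla_rh_i-G^h_r\|\le\eta$ for $i\in S_r$, where $G^h$ denotes their owner averages. Let $W_{t,i}$, for $t\in[T]$ and $i\in[K]$, and $W_{T+1}$ be products of subspaces of the blocks. Suppose $W_{t,i}\subseteq W_{t',i'}$ whenever $t<t'$, and that $W_{T+1}$ contains every $W_{t,i}$. Let $P_{t,i}$ be the orthogonal projection onto $W_{t,i}$. Assume that, for some $\theta,w>0$ and $M_0\ge1$:
\begin{enumerate}[label=(\roman*)]
\item $h_i(u)=h_i(P_{t,i}u)$ whenever $\dist(u,W_{t,i})<\theta$.
\item Whenever $\dist(u,W_{T+1})<\theta$, there is a set of blocks with $\sum\pi_r\ge w$, each of which has a unit vector $e$ satisfying $|\langle e,u_r\rangle|\le M_0$ and $|\langle G_r^h(u),e\rangle|\ge\frac14$.
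\end{enumerate}
Then $\Err_T^{\mathrm u}\ge cw\min\{L\Delta/a,\ \zeta^2/\eta^2\}$. The hard instances have no heterogeneity on blocks on which no $h_i$ depends.
\end{lemma}

\begin{lemma}[Circuits]\label{lem:circuit}
Suppose that each client holds at most $m$ forks. Suppose also that, for each client $i$ and block $j$, at most $b$ of the forks held by $i$ lie on $j$ or read a fork on $j$. Finally, suppose that for every $D$, at every point where no fork of time $T+1$ is finished, the blocks carrying an open unfinished fork have $\sum\pi_r\ge w$. Then
\[
\Err_T^{\mathrm u}\ge cw\min\Big\{\frac{L\Delta}{mb},\Big(\frac{L\Delta\zeta}{mb}\Big)^{2/3}\Big\}.
\]
\end{lemma}

\subsubsection{Proof of Lemma~\ref{lem:settle}}

Apply the steps of all groups, one group after another, to a single global vector. When client $i$ steps on block $r$, its copy agrees with the global vector on the blocks above $r$. Its block gradient $g$ is therefore within $\omega<\|g\|/2$ of $G_r$ at the global vector, so $\langle G_r,g\rangle\ge\|g\|^2/2$. By \eqref{eq:smooth}, the step lowers $f$ by at least
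\[
\pi_r\Big(\frac1{4L}-\frac1{8L}\Big)\|g\|^2\ge\frac{\omega^2}{2KL}.
\]
This proves the step bound and $f(x')\le f(x)$. The last claim follows from the stopping rule and \eqref{eq:oneway}.\qed

\subsubsection{Proof of Lemma~\ref{lem:prox}}

The condition $\bar\omega^2\le L\Delta/T$ gives $\bar\omega\le\epsilon$. By \eqref{eq:params}, $\bar\omega\rho=\epsilon^2/L$, and hence $\rho\ge\epsilon/L$.

(a) Move from $z$ to $z+d$ one block at a time, in order of increasing $K_r$. While block $r$ moves, no other block above it has moved. Thus, for $s\in[0,1]$, the current point agrees with $x+sd_r$ on the blocks above $r$. Integrating \eqref{eq:oneway} over $s$ shows that the change in $f$ is within $\pi_r\omega\|d_r\|$ of $\pi_r\phi_r(d_r)$. Sum over $r$ and apply Cauchy--Schwarz.

(b) The same one-block estimate gives $\phi_r(d_r)\ge-K\Delta-\omega\|d_r\|$. The local objective is therefore at least $-K\Delta-\omega^2/(2\mu)$. It starts at $0$, and each step lowers it by at least $\omega^2/(2(L+\mu))$, which bounds the number of queries. At termination, $\Phi(d)\le-\frac\mu2\|d\|_\pi^2$. If $\|d\|_\pi>\rho$, then (a) gives
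\[
f(x+d)-f(x)\le-2\epsilon\|d\|_\pi+\bar\omega\|d\|_\pi<-\epsilon\rho=-\Delta/T .
\]
Otherwise, the stopping rule gives $\|\nabla^\pi\Phi(d)\|_\pi\le\mu\rho+\bar\omega\le5\epsilon$.

(c) Let $z$ be the center and $s=\epsilon/L$. For every $\pi$-unit vector $e$,
\[
s\,|\langle\nabla^\pi Q(z),e\rangle_\pi|\le|Q(z+se)|+|Q(z)|+Ls^2\le4\bar\omega\rho+\epsilon^2/L=5\epsilon s .
\]
Dividing by $s$ completes the proof.\qed

\subsubsection{Proof of Lemma~\ref{lem:flat}}

(a) Both functions are constant where $\dist(u,E)\le s/2$. Where $\dist(u,E)>s/4$, the gradient of the distance is the unit vector $(u-P_Eu)/\|u-P_Eu\|$. It is locally $O(1/s)$-Lipschitz, because $I-P_E$ is nonexpansive. The claim follows by the chain rule.

(b) Write $F^V=F+\beta_{V,\delta}\,Q$ with $Q=F\circ P-F$. The function $Q$ is $O(1)$-smooth. If $\dist(u,V)\le\delta$, then
\[
\nabla Q(u)=-(I-P)\nabla F(Pu)+\big(\nabla F(Pu)-\nabla F(u)\big)
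\]
has norm $O(\delta)$. Since $Q$ vanishes on $V$, we also have $|Q(u)|=O(\delta^2)$ there. By (a) and the product rule, $\beta_{V,\delta}Q$ has gradient $O(\delta+\delta^{-1}\delta^2)$ and Hessian $O(1+\delta^{-1}\delta+\delta^{-2}\delta^2)$. It vanishes outside this tube.\qed

\subsubsection{Proof of Lemma~\ref{lem:fork}}

The quantities $\|z_\pm\|$ are distances to orthants, so $\Lambda$ is $O(1)$-Lipschitz and $O(1)$-smooth by Lemma~\ref{lem:flat}(a). Its gradient is
\[
\nabla\Lambda(z)=v'(\|z_+\|)\frac{z_+}{\|z_+\|}+v'(\|z_-\|)\frac{z_-}{\|z_-\|},
\]
where a term with zero denominator is zero. This vector is entrywise nonnegative and is supported within the support of $z$. If $2\le\|z\|\le6D$, then one of $\|z_\pm\|$ lies in $[1,6D]$, so $\|\nabla\Lambda(z)\|\ge1$.

(a) We have
\[
\sum_k\nu_k(q)\psi(y_k)=\psi(y_{k_0})+\sum_{k\ne k_0}\nu_k(q)\big(\psi(y_k)-\psi(y_{k_0})\big).
\]
Near any point, at most one term of the last sum is nonzero. This gives derivative bounds independent of $|S|$. The other claims follow from the definitions.

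(b) Let $u\in V_i$. Either $\chi(p)=0$, or $|p|>2D$. In the second case $q=\delta pe_i$ lies on a ray of index $i$, so $\nu=e_i$ near $q$. In both cases, $\nabla_qB=0$ and $\nabla_yB\in\Real e_i$. The same is trivially true of $A$. Both $p$-derivatives are $O(1)$, and $(1,0,0)$ is within $\delta$ of $V_i$.

(c) If $|p|\le4D$, let $e$ be the $p$-direction. Then $\psi'(p)+\Lambda'(p)\ge1$, so
\[
\partial_p(A+B)\le-1+3|\chi'(p)|=-1+O(\delta)\le-\tfrac12 .
\]
If $|p|>4D$, then $\chi(p)=1$ and
\[
-\nabla_y(A+B)=\nabla\Lambda(y)+\big(\nu_k(q)\psi'(y_k)\big)_{k\in S}.
\]
Both vectors on the right are entrywise nonnegative. If $\|y\|\le2$, the second is $\nu(q)$, which has norm at least $1/\sqrt2$. Otherwise, the first has norm at least $1$. Let $e$ be the unit vector along their sum. Then $|\langle e,u\rangle|\le\|y\|\le6D$.

(d) The $E_i$ are mutually orthogonal, so
\begin{equation}\label{eq:orth}
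\|Y\|^2\le\dist(Y,E_i)^2+\dist(Y,E_k)^2\qquad(i\ne k).
\end{equation}
The first factor of the gate vanishes for $\|Y\|\le2D$. Near any point with $\|Y\|\ge2D$, inequality \eqref{eq:orth} shows that at most one term of the sum is nonzero. The claims now follow from Lemma~\ref{lem:flat}(a) and the definition of $\beta$. For the last one, note that $0\in E_i$, so its hypothesis implies $\|Y\|\ge4D$.\qed

\subsubsection{Proof of Lemma~\ref{lem:hide}}

\textbf{Embedding.} Let $\Gamma$ bound all $\|\nabla h_i\|$, and put $\kappa=1/(8M_0)$. On $\Real^N$, define $\cut(z)=\beta(\|z\|/(2M))\,z$. This map is the identity for $\|z\|\le M$ and has norm at most $2M$. Its Jacobian is $O(1/M)$-Lipschitz and has norm at most an absolute constant $C_1$. Take $M=(1+C_1\Gamma)/\kappa$.

Let $U_r:\Real^{n_r}\to\Real^N$ be independent, uniformly random linear isometries, and let $U$ be their direct sum. Define
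\[
u(x)_r=U_r^\top\cut(x_r),\qquad\hat g_i(x)=h_i(u(x))+\frac\kappa2\sum_{r:\,i\in S_r}\|x_r\|^2 .
\]
Since $\Gamma/M=O(1)$, each $\hat g_i$ is $C_0$-smooth for an absolute constant $C_0$. The average loss has initial gap at most $2a$. All owners of a block have the same regularizer on it, so their block gradients are within $C_1\eta$ of the owner average $\hat G_r$.

\textbf{Information.} Fix an algorithm, its budget $\tau$, and its random seed. Consider a virtual run in which client $i$, in round $t$, is answered using $h_i\circ P_{t,i}$ in place of $h_i$. By the nesting hypothesis, its queries in that round are determined by the restriction of $U$ to $W_{t,i}$. Condition on this restriction, and let $n=\sum_rn_r$.

If $e$ is a unit vector of block $r$ orthogonal to $W_{t,i}$, then $U_re$ is conditionally uniform on the unit sphere of a subspace of dimension at least $N-n$. Summing over an orthonormal basis of such vectors, every virtual query $x$ of client $i$ in round $t$ satisfies
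\[
\E\,\dist(u(x),W_{t,i})^2\le\frac{4M^2n}{N-n}.
\]
The same bound holds for the virtual output and $W_{T+1}$.

Choose $N\ge n+8M^2n(KT\tau+1)/\theta^2$. By Markov's inequality and a union bound, all these distances are below $\theta$ with probability at least $\frac12$. The identity in (i) holds on an open set, so it gives equality of gradients as well as values. On this event, induction over the queries shows that the real and virtual runs coincide. In particular, (ii) applies to $u=u(\hat x)$.

\textbf{Error.} Take $r$ and $e$ from (ii). If $\|\hat x_r\|\ge M$, then $\|\hat G_r(\hat x)\|\ge\kappa M-C_1\Gamma=1$. Otherwise,
\[
|\langle\hat G_r(\hat x),U_re\rangle|=|\langle G_r^h(u),e\rangle+\kappa\langle u_r,e\rangle|\ge\tfrac14-\tfrac18 .
\]
Averaging over $U$ and the seed gives $\E\|\hat G(\hat x)\|_\pi^2\ge w/128$. Hence this bound holds for some fixed $U$.

\textbf{Scaling.} For $s>0$, put $g_i(x)=\frac{C_0s^2}L\,\hat g_i\big(\frac{Lx}{C_0s}\big)$. An algorithm for these losses is also an algorithm for the $\hat g_i$. The $g_i$ are $L$-smooth, with gap at most $2C_0s^2a/L$ and uniform heterogeneity at most $C_1s\eta$, and the error is at least $ws^2/128$. Take $s^2=\min\{L\Delta/(2C_0a),\ \zeta^2/(C_1\eta)^2\}$.\qed

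\subsubsection{Proof of Lemma~\ref{lem:circuit}}

We verify the hypotheses of Lemma~\ref{lem:hide} for \eqref{eq:h}, assuming $D\ge C_2b$ for a large absolute constant $C_2$.

\textbf{Regularity.} By Lemmas~\ref{lem:flat}(b) and~\ref{lem:fork}, $A^{V_i}$ and $B^{V_i}$ are $O(1)$-Lipschitz and $O(1)$-smooth. Their values are convex combinations of values of $A$ and of $B$, respectively. So $h_i$ is Lipschitz, and we may take $a=O(mD)$. In a direction $z$, the second derivative of the term of fork $\alpha$ is
\[
O\Big(\|z_\alpha\|^2+\delta\sum_{\alpha'\text{ read by }\alpha}\|z_{\alpha'}\|^2\Big).
\]
Each fork is read by at most $b$ forks held by $i$. Thus $h_i$ is $O(1+b\delta)=O(1)$-smooth.

\textbf{Heterogeneity.} Let $\bar G_j$ have components $\gamma_\alpha\nabla A(u_\alpha)+\nabla B(u_\alpha)$, for the forks $\alpha$ on block $j$. This vector does not depend on the client. For $i\in S_j$, the difference $\nabla_jh_i-\bar G_j$ consists of the flattening errors of the forks on $j$, and of the terms $A^{V_i}(u_\alpha)\nabla_j\gamma_\alpha$ for forks that read a fork on $j$. There are $O(b)$ such terms, each of norm $O(\delta)$. Hence we may take $\eta=O(b\delta)$, and $\|G_j^h-\bar G_j\|\le\frac14$ if $C_2$ is large enough.

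\textbf{Condition (i).} Let $W_{t,i}$ consist of all coordinates of the forks of time less than $t$, together with the plane $V_i$ in each fork of time $t$ held by $i$. Let $W_{T+1}$ consist of all coordinates of the forks of time at most $T$. These subspaces are nested as required. Take $\theta=\delta/2$, and suppose $\dist(u,W_{t,i})<\theta$. We compare each term of \eqref{eq:h} at $u$ and at $P_{t,i}u$.
\begin{itemize}[leftmargin=*]
\item A term of time less than $t$ involves only coordinates that $P_{t,i}$ preserves.
\item For a term of time $t$, the gate involves only preserved coordinates. Also, $u_\alpha$ is within $\delta/2$ of $V_i$, where $A^{V_i}$ and $B^{V_i}$ depend only on the projection onto $V_i$.
\item For a term of time greater than $t$, at both points $Y_\alpha$ is within $\delta/2$ of $E_i$ and the fork's own variables have norm below $\frac12$. So the gate and $B^{V_i}$ both vanish.
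\end{itemize}

\textbf{Condition (ii).} Within distance $\theta$ of $W_{T+1}$, no fork of time $T+1$ is finished. So blocks of total weight at least $w$ carry an open unfinished fork. For each of them, Lemma~\ref{lem:fork}(c) and $\|G_r^h-\bar G_r\|\le\frac14$ give the required vector, with $M_0=6D$.

Lemma~\ref{lem:hide} now yields $\Err_T^{\mathrm u}\ge cw\min\{L\Delta/(mD),\ \zeta^2D^2/b^2\}$. The choice
\[
D=b\max\Big\{C_2,\Big(\frac{L\Delta}{mb\zeta^2}\Big)^{1/3}\Big\}
\]
completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\textbf{Upper bounds.} By \eqref{eq:smooth}, the step $x\leftarrow x-G(x)/L$ lowers $f$ by at least $\|G(x)\|_\pi^2/(2L)$. Taking one step per round and returning the best queried point gives
\begin{equation}\label{eq:gd}
\Err_T\le2L\Delta/T .
\end{equation}
For the other bounds, let $\omega=3K^{3/2}\sqrt Z$.

Suppose $T\ge H$, and fix a schedule. In round $t$, settle the groups $\{r:t(r)=t,\ \lambda(r)=i\}$, for $i\in[K]$. By Definition~\ref{def:H}, no block of one group is above a block of another, and no block above $r$ moves after round $t(r)$. Lemma~\ref{lem:settle} gives $\Err_T\le9R\omega^2=81K^3RZ$.

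For arbitrary $T$, let $J=[R]$, so that $\bar\omega^2\le9K^3RZ$. If $\bar\omega^2>L\Delta/T$, then \eqref{eq:gd} already gives $\Err_T\le2(L\Delta\bar\omega/T)^{2/3}$. Otherwise, start at $0$ and make one proximal move $x\leftarrow x+d$ per round. Stop after the first move with $\|d\|_\pi\le\rho$. By Lemma~\ref{lem:prox}(b), this happens within $T$ rounds.

For this last move, put $Q(d')=f(x+d')-f(x)-\Phi(d')$. By Lemma~\ref{lem:prox}(a), $|Q|\le2\bar\omega\rho$ on the ball of radius $\epsilon/L\le\rho$ about $d$. Parts (b) and (c) give
\[
\|G(x+d)\|_\pi\le\|\nabla^\pi\Phi(d)\|_\pi+\|\nabla^\pi Q(d)\|_\pi\le10\epsilon .
\]
Hence $\Err_T\le100(L\Delta\bar\omega/T)^{2/3}$. Together, these bounds prove the upper bound of the theorem.

\textbf{Lower bound for $T<H$.} Use all forks $(r,t)\in[R]\times[T+1]$. For $t\ge2$, let $(r,t)$ read $(j,t-1)$ for every $j$ above $r$, including $j=r$. We claim that if no fork of time $T+1$ is finished, then some fork is open and unfinished.

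Suppose instead that every open fork is finished. For $t\in[T]$ and $i\in S_r$, say that $r$ is \emph{aligned with $i$ at time $t$} if $\dist(Y_{(r,t+1)},E_i)<4D$. If $r$ is aligned with no owner at time $t$, then $(r,t+1)$ is open by Lemma~\ref{lem:fork}(d), and hence finished. Since $(r,T+1)$ is unfinished, $r$ is aligned with some owner at time $T$.

Let $t(r)$ be the first time at which $r$ is aligned with an owner, and let $\lambda(r)$ be such an owner. The fork $(r,t(r))$ is open, either because $t(r)=1$ or by the minimality of $t(r)$. So it is finished.

Now let $j$ be above $r$. Then $\lambda(r)\in S_j$, and $Y_{(j,t(r)+1)}$ is a subvector of $Y_{(r,t(r)+1)}$. Thus $j$ is aligned with $\lambda(r)$ at time $t(r)$, which gives $t(j)\le t(r)$. If $t(j)=t(r)$, then $y_{(j,t(j))}$ is within $4D$ of both $\Real e_{\lambda(j)}$ and $\Real e_{\lambda(r)}$. If these axes were distinct, its squared norm would be at most $32D^2$, as in \eqref{eq:orth}. But the fork is finished, so its squared norm exceeds $36D^2$. Therefore $\lambda(j)=\lambda(r)$.

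We have constructed a $T$-round schedule, which contradicts $T<H$. This proves the claim.

Lemma~\ref{lem:circuit} now applies with $w=1/K$ and $m=b=R(T+1)$. Since $T+1\le H\le R$, we have $mb\le2R^3T$. With $\zeta=\sqrt{Z/R}$, condition \eqref{eq:unif} implies Assumption~\ref{as:het}. Hence
\[
\Err_T\ge\frac cK\min\Big\{\frac{L\Delta}{R^3T},\Big(\frac{L\Delta\sqrt Z}{R^{7/2}T}\Big)^{2/3}\Big\}\ge\frac c{KR^3}\Psi_T .
\]

\textbf{Lower bound for $T\ge H$.} We use a single block with at least two owners, with variables $u\in\Real^{T+1}$. Clients that do not own it have $h_i=0$. Let $D$ be a large absolute constant. With the convention $\chi(u_0)=1$, put
\[
\ell_t=\chi(u_{t-1})\psi(u_t),\qquad F=-\sum_{t=1}^{T+1}\big(\ell_t+\Lambda(u_t)\big),\qquad\tilde\ell_t=\ell_t\,\beta_{\mathcal C_t,1},
\]
where $\mathcal C_t=\{u:|u_s|\le1\text{ for all }s>t\}$. The function $F$ is Lipschitz and $O(1)$-smooth, and $|F|=O(T)$.

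On the support of $\tilde\ell_t$ we have $|u_s|\le2$ for all $s>t$, and $|u_{t-1}|\ge2D$ if $t\ge2$. So $\tilde\ell_t$ and $\tilde\ell_{t'}$ have disjoint supports when $t'\ge t+2$. It follows that $F_1=\sum_{t\text{ odd}}\tilde\ell_t$ and $F_2=\sum_{t\text{ even}}\tilde\ell_t$ are bounded by $3$, $O(1)$-Lipschitz and $O(1)$-smooth.

Split the owners into two groups whose sizes $k_1,k_2$ are within a factor of $2$. Give the clients in the two groups the losses
\[
F+F_1-\frac{k_2}{k_1}F_2\qquad\text{and}\qquad F+F_2-\frac{k_1}{k_2}F_1,
\]
respectively. The owner average of these losses is $F$, and we may take $\eta=O(1)$ and $a=O(T)$.

Let $\Real^s$ denote the span of the first $s$ coordinates, and take $\theta=\frac12$. Within distance $\theta$ of $\Real^{s-1}$, the only terms that depend on $u_s,\dots,u_{T+1}$ are $\ell_s$ and $\tilde\ell_s$, and they are equal there. They cancel in the first group's loss when $s$ is odd, and in the second group's loss when $s$ is even.

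So, for each owner, condition (i) of Lemma~\ref{lem:hide} holds with $W_{t,i}$ equal to one of $\Real^{t-1}$ and $\Real^t$. For the other clients take $W_{t,i}=\Real^{t-1}$, and let $W_{T+1}=\Real^T$. These subspaces are nested as required.

Within distance $\theta$ of $W_{T+1}$, there is a first index $t$ with $|u_t|\le4D$. Then $\chi(u_{t-1})=1$, and
\[
\partial_tF\le-\psi'(u_t)-\Lambda'(u_t)+3|\chi'(u_t)|\le-\tfrac12 .
\]
This is condition (ii), with $M_0=4D$ and $w=1/K$. Only one block is heterogeneous, so we may take $\zeta^2=Z$. Lemma~\ref{lem:hide} gives $\Err_T\ge\frac cK\min\{L\Delta/T,Z\}$.\qed

\subsection{Proof of Proposition~\ref{prop:H}}\label{app:H}

\textbf{Upper bound.} Choose one owner of each block, and replace every $S_r$ by its intersection with the set of chosen clients. The new sets are nonempty and have at most $R$ elements, and all inclusions are preserved. It suffices to schedule them.

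Put $\ell=\ln(4R)$. Give a set $S$ the class $k$ if $2^k\le|S|<2^{k+1}$. For each $k\le\log_2R$, form a random set $X_k$ by including each client independently with probability $\min\{1,\ell2^{-k}\}$. Let $S$ have class $k$. The count $|S\cap X_k|$ is zero with probability at most $e^{-\ell}$. Its mean is at most $2\ell$, so it exceeds $5\ell$ with probability at most $e^{2(e-1)\ell-5\ell}\le e^{-\ell}$. By a union bound, we can fix the $X_k$ so that all $R$ counts lie in $[1,5\ell]$.

Assign $S$ to the client $\min(S\cap X_k)$. Use one round for each possible pair $(k,|S\cap X_k|)$, in decreasing lexicographic order. A superset is never scheduled later than a subset. If the two share a round, they have the same intersection with $X_k$, and hence the same assigned client. This is a schedule with at most $5\ell(1+\log_2R)$ rounds.

\textbf{Lower bound.} Let $n\ge2$, and let the clients be the strings in $\{0,1\}^n$. A \emph{frontier} is a nonempty set $X$ of binary strings of a common length at most $n$. Its \emph{cost} is the number of distinct prefixes of its members, including the empty string and the members themselves. For each frontier of cost at most $14n$, include the owner set consisting of all clients that extend a member of $X$.

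A frontier is determined by its prefix tree. This tree has a self-delimiting description with two bits per node, which record in preorder which children are present. So there are at most $4^{14n}$ blocks.

Fix any schedule. Suppose we have a frontier with $n$ members, cost at most $8n$, and length at most $n-2$. Perform the following phase.
\begin{enumerate}[leftmargin=*]
\item Replace each member by its four extensions by two bits. The owner set is unchanged, there are $4n$ members, and the cost is at most $8n+6n=14n$.
\item Repeat $2n$ times: delete the member that is a prefix of the client scheduled for the current block. Each deletion leads to a smaller owner set that excludes this client, so the scheduled round strictly increases.
\item Split the remaining $2n$ members into their lexicographically first and second halves. A prefix that occurs in both halves is a proper prefix of the last member of the first half, so there are at most $n$ such prefixes. One half therefore has cost at most $(14n+n)/2\le8n$. Keep that half. The scheduled round does not decrease.
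\end{enumerate}

Start with any $n$ strings of length $\lceil\log_2n\rceil$, which have cost at most $4n$. We can perform $\lfloor(n-\lceil\log_2n\rceil)/2\rfloor$ phases, and each increases the round by at least $2n$. Thus $H\ge(1-o(1))n^2$. Taking $n=\lfloor(\log_2R)/28\rfloor$ completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:tree}}\label{app:tree}

Number the levels $1,\dots,T+1$ from the root. The owner sets on each level partition the clients, so each level has total weight $1$.

\textbf{Lower bound.} Put one fork on each node, with time equal to its level. Let each fork other than the root's read the fork of its parent. Then we may take $m=T+1$ and $b=2$.

The $y$-variable of a finished fork is at distance less than $4D$ from at most one coordinate axis, since $32D^2<36D^2$. By Lemma~\ref{lem:fork}(d), all but at most one of the $2T$ children of a finished fork are therefore open.

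Suppose that no fork on the last level is finished. Walk from the root, whose fork is open, to a uniformly random leaf. With probability at least $1-T/(2T)=\frac12$, the first unfinished fork on the walk is open. The walk visits block $r$ with probability $\pi_r$. So the blocks carrying an open unfinished fork have total weight at least $\frac12$, and Lemma~\ref{lem:circuit} gives the lower bound.

\textbf{Upper bound.} In Lemma~\ref{lem:oneway}, let $I$ consist of two leaves below different children of $r$, or of the single owner if $r$ is a leaf. Then \eqref{eq:oneway} holds with $\omega=5\zeta$. The argument for \eqref{eq:gd} still applies, so we may assume $\omega^2\le L\Delta/T$. When $J$ is one level, we have $\bar\omega=\omega$ in \eqref{eq:params}.

At the start of round $t$, suppose that the levels before $t$ have been settled and that $f(x)\le f(0)-(t-1)\Delta/T$. This holds for $t=1$ with $x=0$. The clients compute three things:
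\begin{enumerate}[leftmargin=*]
\item a proximal move $d$ from $x$ on level $t$;
\item the result of settling level $t$ from $x+d$;
\item the displacement $d'$ obtained by settling level $t+1$ from $x$.
\end{enumerate}
Each block forms its own group and uses one fixed owner. A client owns only one block on each level, so none of these computations requires communication.

If $\|d\|_\pi>\rho$, the server adopts the second result and proceeds to round $t+1$. By Lemmas~\ref{lem:settle} and~\ref{lem:prox}(b), $f$ has fallen by more than $\Delta/T$. This cannot happen $T$ times.

Hence $\|d\|_\pi\le\rho$ in some round $t\le T$. The server then adopts $x+d+d'$ and uses the remaining $T-t$ rounds to settle levels $t+2,\dots,T+1$ in order. By Lemma~\ref{lem:prox}(a) and $\Phi(d)\le0$, we have $f(x+d+d')\le f(x+d')+\omega\rho\le f(0)+\Delta$. So these rounds also use a dimension-independent number of queries.

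It remains to bound the $\pi$-norm of $G$ on each level at the output. Every level other than $t$ and $t+1$ contributes at most $3\omega$, by Lemma~\ref{lem:settle}. Level $t$ contributes at most $5\epsilon+\omega\le6\epsilon$, by Lemma~\ref{lem:prox}(b) and \eqref{eq:oneway}.

For level $t+1$, consider
\[
Q(z)=f(x+z+d)-f(x+z)-\Phi(d),
\]
with $z$ supported on that level. Lemma~\ref{lem:prox}(a) gives $|Q|\le\omega\rho$ everywhere, so $\|\nabla^\pi Q(d')\|_\pi\le5\epsilon$ by part (c). At $x+d+d'$, this level therefore has norm at most $3\omega+5\epsilon$. Averaging \eqref{eq:oneway} over the owners shows that the later rounds add at most $\omega$, for a total of at most $9\epsilon$.

The squared error is thus at most
\[
117\epsilon^2+9(T-1)\omega^2=O\big((L\Delta\zeta/T)^{2/3}+T\zeta^2\big).
\]
Finally, $T\zeta^2\le(L\Delta\zeta/T)^{2/3}$ holds exactly when $\zeta^2\le L\Delta/T^{5/2}$.\qed

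\end{document}
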